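# A Short Convergence Proof for GDP-LocalNewton

Claude

*Autonomous unpublished manuscript*

**Abstract:** GDP-LocalNewton is a federated learning method of Cao, Guo and Zhang in which workers take noisy Newton steps and a server averages the results. Its three convergence bounds were obtained by three separate arguments. We derive all of them from one deterministic inequality, proved by following the global loss along a single worker's path and completing a square. The step sizes, sample sizes and probabilities are unchanged, and no constant is worse. With one local step, the sampling error improves from order $s^{-1/2}$ to order $s^{-1}$, where $s$ is the local sample size. Like the original proof, ours starts from two sampling estimates. We prove them under explicit conditions, and show by an example that the bounds can fail without them.

**Keywords:** federated learning; differential privacy; Newton's method; convergence analysis

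**MSC:** 68W15; 68P27; 90C25

## 1. Introduction

In federated learning (FL), several workers fit a common model while each keeps its own data. Communication is expensive, so a worker should make as much progress as it can between messages. LocalNewton, due to Gupta et al. [2], lets each worker take $L$ Newton steps before the models are averaged.

The messages may also reveal information about individual records. Avella-Medina, Bradshaw and Loh [3] studied Newton's method under Gaussian differential privacy (GDP), with noise in both the gradient and the Hessian. Cao, Guo and Zhang [1] combined these two lines of work in GDP-LocalNewton. Their main theorems give two bounds for $L=1$ ([1], Theorem 2) and one for $L>1$ ([1], Theorem 3).

The only earlier proof we know is that of [1], which follows [2]. It expands the inverse of the noisy Hessian in a Neumann series and proves a descent lemma for the local losses. It then transfers this descent to the global loss, once for each bound, using two different concentration inequalities for the gradients. Each transfer leaves a remainder that has to be split between the rate and the error.

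We work with the global loss from the start. The permitted step size is small enough that all second-order errors in a round are dominated by the quadratic terms of the worker's own Newton models. Completing the square then separates descent from noise exactly. This removes the local descent lemma, the three transfers and their remainders. One linear identity replaces the Neumann series, and one gradient estimate serves all three bounds.

The tools are standard. Completing the square for an inexact gradient step appears in Friedlander and Schmidt ([4], Lemma 2.1). Controlling local steps through the difference between local and global Hessians is familiar from DANE [5] and SCAFFOLD [6]. Splitting the noisy direction into a Newton direction and an error follows [1,3]. The fact that the line search accepts its largest step is from [1,2].

One qualification is needed. The proof in [1] imports two sampling estimates from [2], called (S1) and (S2) below. Given these same estimates, we prove both main theorems in full. However, (S1) does not follow from the assumptions listed in [1], and neither do the theorems, once those assumptions are read in a non-vacuous way (Proposition 1). We therefore state the estimates as hypotheses and prove them separately, under conditions that cover the logistic model of [1]. We do not revisit the privacy statement of [1].

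## 2. GDP-LocalNewton

This section recalls the problem and the algorithm, and then states the results. The proofs are in the appendices.

### 2.1. Problem Formulation

#### 2.1.1. Some Notations and Symbols

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. Superscripts index workers and subscripts index iterations.

#### 2.1.2. Fundamental Problem

The goal is to minimize $f=\frac1n\sum_{j=1}^n f_j$ over $\mathbb R^d$. The minimizer is denoted by $w^*$.

#### 2.1.3. Data Distribution

The $n=Ks$ indices are partitioned uniformly at random into sets $S_1,\dots,S_K$ of size $s$. Worker $k$ has the local loss $f^k=\frac1s\sum_{j\in S_k}f_j$, so that $f=\frac1K\sum_k f^k$.

### 2.2. Assumptions on the Loss Functions

**Assumption 1.** Each $f_j$ is twice differentiable.

**Assumption 2.** $\nabla^2 f\succeq\kappa I$ for some $\kappa>0$.

**Assumption 3.** $\nabla^2 f\preceq MI$.

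**Assumption 4.** $\|\nabla^2f_j\|\le B$ and $\|\nabla f_j\|\le\Gamma$ for all $j$.

A strongly convex function cannot have a bounded gradient on all of $\mathbb R^d$. We therefore require the gradient bound only where gradients are evaluated. Precisely, put
$$W=\{w:\ \max_j\|\nabla f_j(w)\|\le\Gamma\}.$$
A bound for a round holds *with probability at least $1-p$* if the event that the round evaluates gradients only in $W$, and yet violates the bound, has probability at most $p$.

Throughout, fix $0<\epsilon,\epsilon_1<1/2$ and $0<\delta,\xi_0<1$, and write
$$m=(1-\epsilon)\kappa,\qquad M'=(1+\epsilon)M.$$

### 2.3. GDP-LocalNewton Algorithm

Let $T$ be the total number of iterations and $\mu$ the privacy parameter. A round starts from a common point $w_t^k=\bar w_t$. For $\tau=t,\dots,t+L-1$, worker $k$ computes $g_\tau^k=\nabla f^k(w_\tau^k)$ and $H_\tau^k=\nabla^2f^k(w_\tau^k)$, and sets
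$$\hat p_\tau^k=(H_\tau^k+\sigma_HU_\tau^k)^{-1}(g_\tau^k+\sigma_gZ_\tau^k),\qquad w_{\tau+1}^k=w_\tau^k-\alpha_\tau^k\hat p_\tau^k. \tag{1}$$
The server then forms $\bar w_{t+L}=\frac1K\sum_kw_{t+L}^k$.

Here $Z_\tau^k$ is a standard Gaussian vector, and $U_\tau^k$ is symmetric with independent standard Gaussian entries on and above the diagonal. The noise levels are $\sigma_g=2\Gamma\sqrt T/(\mu s)$ and $\sigma_H=2B\sqrt T/(\mu s)$. The error in the Newton direction is
$$N_\tau^k=\hat p_\tau^k-(H_\tau^k)^{-1}g_\tau^k.$$

**Step-size selection.** Fix $0<\beta\le1/2$ and a maximal step $\alpha>0$, called $\alpha^*$ in [1], with
$$\alpha\le\min\left\{\frac{2(1-\beta)m}{M'},\ \frac{2\beta\kappa^2}{3M(M-\kappa/4)L}\right\}. \tag{2}$$
With indices suppressed, $\alpha_\tau^k$ is the largest $a\in[0,\alpha]$ such that
$$f^k(w-a\hat p)\le f^k(w)-a\beta\,\hat p^\top g+a(1-\beta)\,\hat p^\top HN.$$
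Since $HN=H\hat p-g$, this is the condition
$$f^k(w-a\hat p)-f^k(w)+a\,\hat p^\top g\le a(1-\beta)\,\hat p^\top H\hat p. \tag{3}$$
We use the form (3), which also makes sense when $H$ is singular.

### 2.4. Theoretical Results

Put $r=\sqrt{2d\log(4d/\xi_0)}$. As in [1], the local sample size satisfies
$$s\ge\max\left\{\frac{4B}{\kappa\epsilon^2}\log\frac{2d}{\delta},\ \frac{4B\sqrt T\,r}{\mu m}\right\}. \tag{4}$$

#### 2.4.1. Sampling Estimates

Define
$$e^k=\nabla f(\bar w_t)-\nabla f^k(\bar w_t),\qquad \eta(u)=\Big(1+\sqrt{2\log(1/u)}\Big)\frac{\Gamma}{\sqrt s},\qquad \eta=\eta(\delta).$$
The two estimates that [1] takes from [2] are the following.

**(S1)** For each $k$, with probability at least $1-\delta$,
$$mI\preceq\nabla^2f^k(w)\preceq M'I\quad\text{for all }w. \tag{5}$$

**(S2)** For each $k$ and $u\in(0,1)$, we have $\mathbb P\big(\bar w_t\in W,\ \|e^k\|>\eta(u)\big)\le u$.

**Lemma 1.** *Let Assumptions 1–4 and (4) hold.*

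1. *(S1) holds if there are fixed matrices $P_j,Q_j$ with $0\preceq P_j\preceq\nabla^2f_j(w)\preceq Q_j\preceq BI$ for all $w$, such that $\frac1n\sum_jP_j\succeq\kappa I$ and $\frac1n\sum_jQ_j\preceq MI$.*
2. *(S2) holds if $\bar w_t$ is independent of the partition.*

**Proof.** See Appendix B.1. □

**Remark 1.** The condition in part 1 is automatic for convex quadratic losses. It is also automatic for the logistic losses $f_j(w)=\log(1+e^{-y_jw^\top x_j})+\frac\gamma2\|w\|^2$ of [1]. There one takes $P_j=\gamma I$ and $Q_j=\nabla^2f_j(0)$, and $\kappa\le\gamma$ because $\nabla^2f\to\gamma I$ along a generic ray. Part 2 covers the first round, and every round if the partition is redrawn. Section 3.1 treats later rounds with a fixed partition.

#### 2.4.2. Convergence Analysis

The first lemma bounds the noise. The second is the main step of the proof.

**Lemma 2.** *Assume (4). For each $k$ and $\tau$, outside an event of probability at most $\xi_0$, the conditions $H_\tau^k\succeq mI$ and $\|g_\tau^k\|\le\Gamma$ imply*
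$$\|N_\tau^k\|\le\nu:=\frac{8\Gamma B\sqrt T\,r}{\mu s\,m^2}.$$

**Proof.** See Appendix B.2. □

**Lemma 3.** *Let Assumptions 1–3 and (2) hold, and let $f^k$ satisfy (5). Whatever the directions $\hat p_\tau^k$ are, worker $k$ always takes the step $\alpha$. Moreover, omitting the superscript $k$ on the right,*
$$f(w_{t+L}^k)-f(\bar w_t)\le\alpha\sum_{\tau=t}^{t+L-1}\Big[-\tfrac12(g_\tau+2e)^\top H_\tau^{-1}g_\tau+\tfrac12N_\tau^\top H_\tau N_\tau-e^\top N_\tau\Big]. \tag{6}$$

**Proof.** See Appendix B.3. □

To state the theorems, put
$$\Delta_t=f(\bar w_t)-f(w^*),\qquad \psi=\frac{\alpha}{2M'},\qquad \Phi=\alpha\eta\nu+\tfrac12\alpha M'\nu^2.$$

**Theorem 1** ($L=1$ case)**.** *Suppose that Assumptions 1–4, (2), (4), (S1) and (S2) hold. With probability at least $1-K(6\delta+\xi_0)$, both of the following are true.*

1. *If $s\ge\dfrac{\Gamma^2}{\epsilon_1^2G^2}\log\dfrac d\delta$, where $G=\min_k\|g_t^k\|$, then*
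$$\Delta_{t+1}\le\Big(1-2\kappa\big(\psi-\tfrac{\epsilon_1}{m}\big)\Big)\Delta_t+\epsilon_1\Gamma\nu+\tfrac12\alpha M'\nu^2. \tag{7}$$
2. *Without any condition on $G$,*
$$\Delta_{t+1}\le(1-2\kappa\psi)\Delta_t+\frac{\alpha\eta^2}{2m}+\Phi. \tag{8}$$

**Proof.** See Appendices C.1 and C.2. □

**Theorem 2** ($L\ge1$ case)**.** *Under the same hypotheses, with probability at least $1-K(6\delta+L\xi_0)$,*
$$f(\bar w_{t+L})-f(\bar w_t)\le-\frac\psi K\sum_{k=1}^K\sum_{\tau=t}^{t+L-1}\|g_\tau^k\|^2+\frac{\alpha L\eta\Gamma}{m}+L\Phi. \tag{9}$$

**Proof.** See Appendices C.1 and C.3. □

**Remark 2.** These bounds imply inequalities (14), (15) and (16) of [1]. Table 1 compares them term by term with the constants derived in Appendices B and C of [1], where $\beta=1/2$. Our $\nu$ is the quantity $C'\hat M_{\rm privacy}$ of [1], with the constant made explicit. Every entry on the right is at least as good as its counterpart, because (2) gives $\alpha\le1/2$, and (4) gives $s\ge16\log(2/\delta)$ and hence $\eta\le\Gamma$.

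**Table 1.** Comparison of constants, with $q=(M-m)\alpha^2/m^2$ and $c=\frac12\alpha M'+(M-m)\alpha^2$.

| Term | Reference [1] | This paper |
|---|---|---|
| Descent coefficient in (7) | $\psi-\epsilon_1/m-q$ | $\psi-\epsilon_1/m$ |
| Descent coefficient in (8), (9) | $\psi-Lq$ | $\psi$ |
| Privacy error in (7) | $\epsilon_1\Gamma\nu+c\nu^2$ | $\epsilon_1\Gamma\nu+\frac12\alpha M'\nu^2$ |
| Privacy error per step in (8), (9) | $\eta\nu+c\nu^2$ | $\alpha\eta\nu+\frac12\alpha M'\nu^2$ |
| Sampling error in (8) | $\eta\Gamma/m$ | $\alpha\eta^2/(2m)$ |
| Sampling error in (9) | $L\eta\Gamma/m$ | $\alpha L\eta\Gamma/m$ |
| Failure probability | $KL(6\delta+\xi_0)$ | $K(6\delta+L\xi_0)$ |

## 3. Scope of the Sampling Estimates

Concentration at a fixed point need not hold at an iterate that depends on the sample. Erdogdu and Montanari [7] draw the same distinction for sub-sampled Newton methods. This section examines its effect here, and is not used in the proofs of Theorems 1 and 2.

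### 3.1. A Fixed Partition

A standard covering argument can replace (S2). By strong convexity, $W$ lies in the ball of radius $\Gamma/\kappa$ about $w^*$. It therefore contains a $\Gamma/(M'\sqrt s)$-net with at most $D=(1+2M'\sqrt s/\kappa)^d$ points. Under (5), the map $\nabla f-\nabla f^k$ is $M'$-Lipschitz. Apply Lemma 1(2) at each net point. Outside a further event of probability $\delta$, we get
$$\sup_{w\in W}\|\nabla f(w)-\nabla f^k(w)\|\le\eta':=\eta(\delta/D)+\Gamma/\sqrt s.$$

The proofs of (8) and (9) use (S2) only to bound $\|e^k\|$ by $\eta$. So under (S1) alone, both hold in any given round with $\eta'$ in place of $\eta$. With the other parameters fixed, the terms of (8) containing $\eta'$ are $O(s^{-1}\log s)$. For large $s$ they are below $\eta\Gamma/m$, and inequality (15) of [1] follows with its original constants.

### 3.2. The Estimates Cannot Simply Be Dropped

**Proposition 1.** *There are convex $C^2$ losses on $\mathbb R$, and parameters satisfying Assumptions 1–4, (2) and (4), for which the conclusion of Theorem 2 is false, even with the constants of [1]. The same is true of each part of Theorem 1. In these examples, with probability arbitrarily close to one, all iterates up to the end of the round lie in $W$ and the bound is violated.*

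**Proof.** See Appendix D. □

## 4. Conclusions

The three convergence bounds for GDP-LocalNewton all follow from inequality (6), whose proof needs only smoothness, the Cauchy–Schwarz inequality and a completed square. Probability enters only in bounding the local curvature, one gradient error per worker, and the added noise. Some hypothesis beyond Assumptions 1–4 is necessary. We have not determined the weakest one.

## Appendix A. Some Auxiliary Lemmas

We use three general concentration inequalities, and no lemma from [1] or [2].

**Lemma A1** (Matrix Chernoff; [8], Theorem 2.2, in weakened form)**.** *Let $0\preceq X_j\preceq BI$, $j=1,\dots,n$, be $d\times d$ matrices whose mean has extreme eigenvalues $\lambda_-\le\lambda_+$. Let $X$ be their mean over a uniformly random $s$-subset. For $0<\epsilon<1$,*
$$\mathbb P\big(\lambda_{\min}(X)\le(1-\epsilon)\lambda_-\big)\le de^{-s\epsilon^2\lambda_-/(3B)},\qquad \mathbb P\big(\lambda_{\max}(X)\ge(1+\epsilon)\lambda_+\big)\le de^{-s\epsilon^2\lambda_+/(3B)}.$$

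**Lemma A2** (Gaussian series; [9], Theorem 1.2, applied to both signs)**.** *Let $A_i$ be fixed symmetric $d\times d$ matrices, let $z_i$ be independent standard Gaussians, and put $v=\|\sum_iA_i^2\|$. Then $\mathbb P(\|\sum_iz_iA_i\|\ge x)\le2de^{-x^2/(2v)}$ for $x\ge0$.*

**Lemma A3** (Hoeffding–Azuma; see [10])**.** *Suppose that each increment of a martingale $Y_0,\dots,Y_s$ lies, given the past, in an interval of length $b$. Then $\mathbb P(Y_s-Y_0\ge x)\le e^{-2x^2/(sb^2)}$ for $x\ge0$.*

## Appendix B. The Proofs of the Lemmas

### Appendix B.1. The Proof of Lemma 1

**Proof.** For part 1, apply the lower tail of Lemma A1 to the $P_j$ and the upper tail to the $Q_j$. Both means dominate $\kappa I$, so by (4) each tail has probability at most $de^{-s\epsilon^2\kappa/(3B)}\le\delta/2$. For every $w$, the matrix $\nabla^2f^k(w)$ lies between the two sample means. This gives (5).

For part 2, condition on $\bar w_t\in W$ and draw the elements of $S_k$ one at a time. The vectors $\nabla f_j(\bar w_t)-\nabla f(\bar w_t)$ sum to zero, so two distinct draws have nonpositive expected inner product. Hence $\mathbb E\|e^k\|^2\le\Gamma^2/s$.

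Given the earlier draws, transposing two unused indices $i$ and $j$ maps the continuations that begin with $i$ bijectively onto those that begin with $j$. It replaces at most one element of $S_k$, and so changes $\|e^k\|$ by at most $2\Gamma/s$. Lemma A3, applied to the Doob martingale of $\|e^k\|$, gives
$$\mathbb P\big(\|e^k\|>\Gamma/\sqrt s+x\big)\le e^{-sx^2/(2\Gamma^2)},$$
which is (S2). □

### Appendix B.2. The Proof of Lemma 2

**Proof.** Suppress the indices. The matrix $U$ is a Gaussian series with $v=d$, so $\mathbb P(\|U\|>r)\le\xi_0/2$. A union bound over coordinates gives $\mathbb P(\|Z\|>r)\le2de^{-r^2/(2d)}=\xi_0/2$.

Outside these events, (4) gives $\|\sigma_HU\|\le m/2$, so $H+\sigma_HU\succeq\frac m2I$. By (1),
$$(H+\sigma_HU)N=\sigma_gZ-\sigma_HUH^{-1}g.$$
Therefore $\|N\|\le\frac{2r}{m}(\sigma_g+\sigma_H\Gamma/m)\le\nu$, where the last step uses $m\le B$. □

### Appendix B.3. The Proof of Lemma 3

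**Proof.** At $a=\alpha$, the left side of (3) is at most $\frac12M'\alpha^2\|\hat p\|^2$, and the right side is at least $\alpha(1-\beta)m\|\hat p\|^2$. The first bound in (2) therefore shows that the step $\alpha$ is accepted.

Put $\Lambda=\frac32(M-\kappa/4)$. Then $\Lambda\ge M$ and $\Lambda\ge M'-\kappa$. The eigenvalues of $\nabla^2f-\nabla^2f^k$ lie in $[\kappa-M',\,M-m]$, so both $\nabla f$ and $\nabla f-\nabla f^k$ are $\Lambda$-Lipschitz. The second bound in (2) gives
$$\alpha L\Lambda\le\kappa/2\le m. \tag{A1}$$

Let $\ell_\tau=\alpha\|\hat p_\tau\|$ be the length of step $\tau$. The difference $\nabla f-\nabla f^k$ equals $e$ at $\bar w_t$, so $\|\nabla f(w_\tau)-g_\tau-e\|\le\Lambda\sum_{t\le i<\tau}\ell_i$. By smoothness of $f$,
$$f(w_{\tau+1})-f(w_\tau)\le-\alpha(g_\tau+e)^\top\hat p_\tau+\Lambda\ell_\tau\sum_{t\le i<\tau}\ell_i+\frac\Lambda2\ell_\tau^2.$$
Summed over the round, the last two terms form a square. By Cauchy–Schwarz and (A1),
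$$\frac\Lambda2\Big(\sum_\tau\ell_\tau\Big)^2\le\frac{\alpha^2L\Lambda}{2}\sum_\tau\|\hat p_\tau\|^2\le\frac\alpha2\sum_\tau\hat p_\tau^\top H_\tau\hat p_\tau.$$
Thus
$$f(w_{t+L}^k)-f(\bar w_t)\le\alpha\sum_\tau\Big[\tfrac12\hat p_\tau^\top H_\tau\hat p_\tau-(g_\tau+e)^\top\hat p_\tau\Big].$$
Substitute $\hat p_\tau=H_\tau^{-1}g_\tau+N_\tau$. The terms $\pm g_\tau^\top N_\tau$ cancel, and what remains is (6). □

## Appendix C. The Proofs of Main Theorems

### Appendix C.1. The Common Step

We may assume $\delta<1/6$, since otherwise nothing is claimed. Put $\eta_0=\eta(5\delta)\le\eta$. By (S1), (S2) and Lemma 2, with probability at least $1-K(6\delta+L\xi_0)$, every worker satisfies (5), $\|e^k\|\le\eta_0$, and $\|N_\tau^k\|\le\nu$ throughout the round. The rest of the argument is deterministic.

Convexity gives $f(\bar w_{t+L})\le\frac1K\sum_kf(w_{t+L}^k)$. Averaging (6) over the workers therefore yields
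$$f(\bar w_{t+L})-f(\bar w_t)\le-\frac{\alpha}{2K}\sum_{k,\tau}(g_\tau^k+2e^k)^\top(H_\tau^k)^{-1}g_\tau^k+L\Phi_0, \tag{A2}$$
where $\Phi_0=\alpha\eta_0\nu+\frac12\alpha M'\nu^2\le\Phi$.

### Appendix C.2. The Proof of Theorem 1

**Proof.** Write $g=\nabla f(\bar w_t)=g_t^k+e^k$ and $\zeta^2=\frac1K\sum_k\|e^k\|^2\le\eta_0^2$. Assumptions 2 and 3 give the usual bounds $2\kappa\Delta_t\le\|g\|^2\le2M\Delta_t$. Each summand in (A2) is a difference of squares:
$$(g+e^k)^\top(H_t^k)^{-1}(g-e^k)\ge\frac{\|g\|^2}{M'}-\frac{\|e^k\|^2}{m}.$$
Hence
$$\Delta_{t+1}\le(1-2\kappa\psi)\Delta_t+\frac{\alpha\zeta^2}{2m}+\Phi_0, \tag{A3}$$
which proves (8).

Now assume the condition in part 1. Since $(1+x)^2\le4+\frac43x^2$ and $\frac83\log5>4$,
$$\zeta^2\le\eta_0^2\le\frac{8\Gamma^2}{3s}\log\frac1\delta\le\frac83\epsilon_1^2G^2.$$
The $e^k$ sum to zero, so $G^2\le\frac1K\sum_k\|g_t^k\|^2=\|g\|^2+\zeta^2$. As $\frac83\epsilon_1^2\le\frac23$, rearranging gives $\zeta^2\le8\epsilon_1^2\|g\|^2\le8\epsilon_1M\Delta_t$. By (A1), $\alpha M\le\kappa/2$ and $\alpha\le1/2$. Therefore
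$$\frac{\alpha\zeta^2}{2m}\le\frac{2\kappa\epsilon_1}{m}\Delta_t,\qquad \alpha\eta_0\le\epsilon_1G\le\epsilon_1\Gamma.$$
Inserting these in (A3) proves (7). □

### Appendix C.3. The Proof of Theorem 2

**Proof.** Each summand in (A2) is at least $\|g_\tau^k\|^2/M'-2\eta\Gamma/m$. This gives (9). □

## Appendix D. The Proof of Proposition 1

**Proof.** The first step will encode the partition and lead a worker to an interval on which its own loss is affine. Take $d=1$, $K=2$, $T=4$, $L\in\{1,4\}$, $\bar w_0=1$, and
$$\kappa=M=\Gamma=1,\quad B=2,\quad \beta=\tfrac12,\quad \alpha=\epsilon=\tfrac1{10},\quad \epsilon_1=\tfrac1{100},\quad \delta=\xi_0=\tfrac1{200}.$$
Then (2) holds, and the success probabilities asserted in [1] exceed $0.7$.

*The losses.* Fix $s$ and a small $\theta\in(0,1/2)$. Choose $b_1,\dots,b_{2s}\in[-\theta,\theta]$ with sum zero, such that their means $b_S$ over the $s$-subsets $S$ are distinct. Mark the following distinct points:

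- if $L=4$, the points $z_S=1-\alpha/(1+b_S)$, for all $S$;
- if $L=1$, the points $z_S=1-\alpha/(1-b_S^2)$, for all $S$ containing the index $1$.

For each marked point, choose a continuous $\chi_S:\mathbb R\to[0,1]$ such that $I_S=\{\chi_S=1\}$ is an interval with $z_S$ in its interior. Make the supports disjoint, contained in $(0,1)$, and of total length at most $\theta$. Define $f_j$ by
$$f_j(1)=\tfrac12,\qquad f_j'(1)=1,\qquad f_j''=\Big(1-\sum_S\chi_S\Big)(1+b_j)+2\sum_{S\not\ni j}\chi_S.$$
Then $0\le f_j''\le2$ and $f(w)=w^2/2$. On $[0,1]$ we have $|f_j'|\le1$ and $|f_j'(w)-w|\le2\theta$. In particular, $[0,1]\subset W$.

*The dynamics.* If $z_S$ is marked, the Hessian of the worker holding $S$ vanishes exactly on $I_S$. There the right side of (3) is zero, so that worker cannot step out of $I_S$. At any point where a worker's Hessian is at least $2\alpha$, rule (3) accepts the step $\alpha$, because all second derivatives are at most $2$.

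Let $\mu\to\infty$ with $s$ and $\theta$ fixed. The noise tends to zero, and the following hold with probability tending to one. The constants in $O(\theta)$ are absolute.

*Case $L=4$.* The first step takes each worker into its own interval $I_S$, where it remains. Hence
$$f(\bar w_4)-f(\bar w_0)=-0.095+O(\theta),\qquad \frac12\sum_{k,\tau}|g_\tau^k|^2=3.43+O(\theta).$$
Since $\psi-4q=\frac1{22}-\frac4{810}>0.04$, the descent term in the bound of [1] is below $-0.137+O(\theta)$.

*Case $L=1$.* The average $\bar w_1$ lies in $I_S$, where $S$ is the part containing the index $1$. In the next round, the worker holding $S$ stays in $I_S$. The other worker has Hessian $2$ and moves left by $0.045+O(\theta)$. Hence $\bar w_1=0.9+O(\theta)$ and $\bar w_2=0.8775+O(\theta)$, so $\Delta_1>0.4$ and $\Delta_2>0.95\,\Delta_1$ for small $\theta$. Both contraction factors of [1] are below $0.94$.

In both cases these iterates lie in $[0,1]$. The additive errors in Table 1 tend to zero as $s$ and $\mu$ grow, and all sample-size conditions eventually hold, since $G=0.9+O(\theta)$ in the second case. Choosing $s$ large, $\theta$ small, and then $\mu$ large completes the proof. □
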